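\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{Tr}}

\begin{document}
\title{Amortization as a Global Optimizer: Lipschitz Score--Hamiltonian Actor Flows for Monotone Supermodular Hamiltonians}
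\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amortized policy iteration projects the Langevin dynamics of the control onto a sampler shared by all states, and the projection is usually counted as a source of error. We prove that it can remove all spurious optima. We consider controls in a box of dimension $n$, coordinatewise samplers that are $L$-Lipschitz in the state, and a sampling density with bounded log-Hessian. Let the Hamiltonian of a frozen critic be smooth and supermodular in the control, with a control gradient that increases uniformly along one direction of the state space. For $L$ above an explicit threshold, the projected flow has exactly one stationary point. This point is the best sampler in the class, and it attracts every trajectory at an exponential rate of order $1/L$ that does not depend on the temperature or on either dimension. An error $\varepsilon$ per coordinate relative to the best product policy takes time $O(\varepsilon^{-1}\ln\varepsilon^{-1})$, whereas the exact pointwise iteration can take time $e^{cn/\lambda}$ at temperature $\lambda$. For deterministic actors with an oscillating initialization, approximate global maximizers are found without monotonicity in the state. For control-affine problems with submodular cost and bounded control-relevant value gradient, a variant whose actor reads this gradient gives a global error bound for classical solutions of the coupled actor--critic flow.
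\end{abstract}
\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; Policy iteration; Amortized optimization; Relaxed control; Langevin dynamics; Supermodularity; Front propagation.

\section{Introduction}\label{sec:intro}
In entropy-regularized relaxed control \citep{wang2020}, policy iteration replaces the current policy by the Gibbs law of the current Hamiltonian. Convergence is known when this step is carried out exactly \citep{huang2025,ma2026}, and the propagation of given sampling errors is analyzed by \citet{jiao2026}. If the Hamiltonian is not concave in the control, however, the step is itself a global optimization problem. \citet{feng2025} perform it by running a Langevin diffusion at every state, and obtain convergence under a monotonicity condition on the Hamiltonian. For Markov decision processes, \citet{zhu2026} obtain a global rate from a logarithmic Sobolev inequality. With several wells and a small temperature, the rate supplied by such an inequality is exponentially small, because the control has to cross a barrier at each state separately.

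A second line of work trains one map to solve the optimization problems of all states together; see \citet{amos2023}. \citet{feng2026} bring this idea to continuous-time control by projecting the Langevin velocity onto the motions of a shared sampler. The loss caused by sharing is known as the amortization gap \citep{cremer2018,marino2021}, and the pointwise iteration is the ideal which the projection tries to reproduce. The experiments of \citet{feng2026} all have double-well costs, while their suboptimality bound is stated for strongly concave Hamiltonians. This leaves open whether an amortized actor finds the right well. The closest global results on amortization that we know use a convex objective in function space \citep{mcnamara2024}, or continuation under a local convexity-type condition at the optimum \citep{liu2023}.

Our starting point is that sharing gives the actor a way to compare distant wells. Suppose that a scalar actor with Lipschitz constant $L$ uses the well $u_-$ at one state and the well $u_+$ at a nearby state. In between it passes through all intermediate controls, along a ramp of slope $L$. The constraint makes the ramp move as a whole, and the total force on it is approximately
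\[
\frac1L\int_{u_-}^{u_+}\partial_uH\,du=\frac{H(u_+)-H(u_-)}{L}.
\]
The barrier has cancelled, so the better well invades the states that use the worse one.

We turn this picture into three theorems. Theorem \ref{thm:main} treats a frozen Hamiltonian that is supermodular in the control and whose control gradient increases at rate $\gamma>0$ along a direction of the state space. For large $L$, the $L$-Lipschitz actor flow converges from every initialization of finite entropy to the global optimum of its class, at rate $\gamma/(4L)$. No concavity or functional inequality is assumed. The result covers arbitrary smooth separable multi-well costs when the control matrix is constant and the critic is smooth and strongly concave. Theorem \ref{thm:seed} removes the monotonicity in the state, for deterministic actors with an oscillating initialization. Theorem \ref{thm:coupled} couples an actor to the value dynamics of a nonlinear control-affine problem with submodular cost. Proposition \ref{prop:slow} shows that under the same hypotheses the exact pointwise iteration can be exponentially slow. To our knowledge, this is the first proof that a constraint tying states together makes actor training globally convergent on problems where the per-state dynamics are trapped.

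The proofs use ideas from other fields. Gradient flows with a slope constraint are the sandpile models of \citet{aronsson1996} and \citet{prigozhin1996}. Comparison with translates is the sliding method of \citet{berestycki1991}, and barriers combining a translation and a vertical shift go back to \citet{fife1977}. Analogous selection effects occur in global games \citep{carlsson1993,frankel2003} and spatially coupled codes \citep{kudekar2011}. Monotonicity of maximizers is due to \citet{topkis1978}, and \citet{bach2019} gives polynomial algorithms for maximizing a single supermodular function by convex relaxation. Our contribution concerns the training dynamics of an amortized sampler, with a nonuniform sampling law and the entropy term included.

All results are for population flows on the full Lipschitz class, with controls in a box. We do not treat finite batches or a particular network architecture. Nor do we prove convergence of the coupled flow when the actor takes the state itself as its input: in Theorem \ref{thm:coupled} its input is the control-relevant value gradient.

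This paper is organized as follows. Section \ref{sec:setting} defines the actor flow. Section \ref{sec:main} proves its global convergence, and Section \ref{sec:seed} treats general dependence on the state. Section \ref{sec:coupled} adds the critic, and Section \ref{sec:example} gives the separation from the pointwise iteration.

\section{Stochastic control problems and Lipschitz amortization}\label{sec:setting}
The state lies in $\R^d$ and the control in $U=[0,1]^n$. Inequalities between vectors, and the operations $\vee$, $\wedge$ and $(\cdot)_+$, are understood coordinatewise. We write $\one=(1,\dots,1)$ and $\partial_i=\partial/\partial u_i$.

\subsection{The pointwise iteration}
Consider a relaxed control problem with drift $b$, diffusion coefficient $\sigma$, reward $f$, discount rate $\beta>0$ and temperature $\lambda\ge0$. A critic $v$ determines the Hamiltonian
\[
H(x,u)=f(x,u)+b(x,u)\cdot\nabla v(x)+\tfrac12\tr[\sigma\sigma^\top(x,u)\nabla^2v(x)].
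\]
For a law $\pi$ on $U$ with differential entropy $\Ent(\pi)\in[-\infty,0]$, put
\[
\Phi(x,\pi)=\int_UH(x,u)\pi(du)+\lambda\Ent(\pi),\qquad F(x)=\sup_\pi\Phi(x,\pi),
\]
where the entropy term is omitted if $\lambda=0$. The Hamilton--Jacobi--Bellman (HJB) equation is $\beta v=F$. For $\lambda>0$ we have $F=\lambda\ln\int_Ue^{H/\lambda}du$ and $F-\Phi(\cdot,\pi)=\lambda\KL(\pi\|\Gamma[v])$, where $\Gamma[v]\propto e^{H/\lambda}$ is the Gibbs law. The iteration of \citet{feng2025}, with normal reflection at $\partial U$, is
\begin{equation}\label{eq:pointwise}
du^x_\tau=\nabla_uH(x,u^x_\tau)d\tau+\sqrt{2\lambda}\,dW_\tau,\qquad
\partial_\tau v=-\beta v+\Phi\big(x,\mathrm{Law}(u^x_\tau)\big).
\end{equation}
In Sections \ref{sec:setting}--\ref{sec:seed} the critic is frozen, and states are weighted by a probability density $\rho$.

\begin{assumption}\label{ass:main}
There are constants $\Lambda\ge0$ and $M,\kappa,\gamma>0$ such that:
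\begin{enumerate}
\item[(i)] $H$ is $C^2$ in $u$ with $\nabla_u^2H$ bounded, $\partial_i\partial_jH\ge0$ for $i\ne j$, and $\sum_j\partial_i\partial_jH\le\Lambda$ for every $i$;
\item[(ii)] $|\partial_iH(x,u)-\partial_iH(y,u)|\le M|x-y|$ for all $i,x,y,u$;
\item[(iii)] $\rho$ is positive, has a finite second moment, and $\nabla\ln\rho$ is $\kappa$-Lipschitz;
\item[(iv)] for some unit vector $e$, $\partial_iH(x+te,u)\ge\partial_iH(x,u)+\gamma t$ for all $i,x,u$ and $t\ge0$.
\end{enumerate}
\end{assumption}
The sign condition in (i) is supermodularity: $H(x,u\vee u')+H(x,u\wedge u')\ge H(x,u)+H(x,u')$. It is automatic if $n=1$ or if $H$ is additive over the control coordinates, and it puts no bound on the number of local maxima. The matrix $\nabla_u^2H$ is the diagonal matrix of its row sums minus a graph Laplacian, so
\begin{equation}\label{eq:semiconcave}
\nabla_u^2H\preceq\Lambda I .
\end{equation}
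Integrating along a segment in $U$ also gives
\begin{equation}\label{eq:order}
\partial_iH(x,u)\le\partial_iH(x,u')+\Lambda h\qquad\text{if }h\ge0,\quad u\le u'+h\one,\quad u_i=u_i'+h .
\end{equation}

\subsection{The Lipschitz actor flow}
We use coordinatewise monotone samplers, as in the actor experiments of \citet{feng2026}. For $\lambda>0$, let $\cQ$ be the set of $n$-tuples $q$ of nondecreasing functions $q_i:(0,1)\to[0,1]$. Such a tuple generates the control $q(\xi)=(q_i(\xi_i))_i$ from independent uniform variables $\xi_i$. Its entropy is $\sum_iS(q_i)$, where $S(q_i)=\int_0^1\ln q_i'$ and $q_i'$ is the a.e.\ derivative. For $\lambda=0$, let $\cQ$ consist of the constant tuples, so that the actor is deterministic. We write $\Phi(x,q)$ for the value of $\Phi$ at the law of $q(\xi)$, and set
\[
F_\otimes(x)=\max_{q\in\cQ}\Phi(x,q).
\]
The maximum exists because $\cQ$ is compact in $L^2$ and the entropy of laws on a bounded interval is weakly upper semicontinuous. We have $F_\otimes=F$ if $\lambda=0$ or if $H$ is additive. In general,
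\begin{equation}\label{eq:meanfield}
0\le F(x)-F_\otimes(x)\le n\lambda\big(1+\ln(1+G(x)/\lambda)\big),\qquad G(x)=\max_{i,u}|\partial_iH(x,u)| .
\end{equation}
To see this, use $F\le\max_uH$ and test with the uniform law on a cube in $U$ of side $\lambda/(\lambda+G)$ that contains a maximizer.

In the Hilbert space $\cH=L^2(\rho\otimes d\xi;\R^n)$, the actor class is
\[
\cC_L=\big\{T:\ T(x,\cdot)\in\cQ,\quad \|T_i(x,\cdot)-T_i(y,\cdot)\|_\infty\le L|x-y|\ \text{ for all }i,x,y\big\}.
\]
It is convex, and it is compact by the Arzel\`a--Ascoli theorem. The error of an actor is
\[
\cG(T)=\int\big[F_\otimes(x)-\Phi(x,T(x,\cdot))\big]\rho(x)dx\ \ge0 .
\]
Define
\[
g(T)_i(x,\xi_i)=\E\big[\partial_iH(x,T(x,\xi))\,\big|\,\xi_i\big],\qquad
\cE(T)=-\lambda\sum_i\int S(T_i(x,\cdot))\rho(x)dx,
\]
with $\cE=+\infty$ outside $\cC_L$. The functional $\cE$ is convex and lower semicontinuous. The map $g$ is the gradient of the Hamiltonian part of $-\cG$. It extends to a Lipschitz map on $\cH$ by clipping its argument to $[0,1]$.

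\begin{definition}\label{def:flow}
The \emph{Lipschitz actor flow} from $T^0$, with $\cE(T^0)<\infty$, is the solution of $\dot T\in g(T)-\partial\cE(T)$. That is, for a.e.\ $\tau$,
\begin{equation}\label{eq:flow}
\langle\dot T^\tau-g(T^\tau),\,T'-T^\tau\rangle+\cE(T')-\cE(T^\tau)\ge0\qquad\text{for all }T'\in\cC_L .
\end{equation}
A stationary point is a constant solution.
\end{definition}
By the theory of Lipschitz perturbations of subdifferentials \citep[Chapter III]{brezis1973}, there is a unique locally absolutely continuous solution, and $\frac{d}{d\tau}\cG(T^\tau)=-\|\dot T^\tau\|^2$.

At a smooth sampler with marginal densities $\pi_i$, the $L^2$ gradient of $S$ is $-\partial_\xi(1/\partial_\xi T_i)=-\partial_i\ln\pi_i(T_i)$. Thus \eqref{eq:flow} is the weak form of the least-squares projection of the Langevin velocity $\nabla_uH-\lambda\nabla_u\ln\pi$ onto the motions allowed in $\cC_L$. This is the actor update of \citet{feng2026}, with a tangent cone in place of a tangent space. The Lipschitz constraint is the only interaction between states. Without it, and for additive $H$, one recovers the policy dynamics in \eqref{eq:pointwise}.

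\section{Global convergence of the amortized actor}\label{sec:main}
\subsection{The main result}
\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold, let $\lambda\ge0$, and suppose that
\begin{equation}\label{eq:threshold}
2\kappa(\Lambda+M/L)\le\gamma L .
\end{equation}
(i) The Lipschitz actor flow has exactly one stationary point $T^*$, and $T^*$ minimizes $\cG$ over $\cC_L$.

\noindent(ii) Every trajectory satisfies
\begin{equation}\label{eq:rate}
\max_i\|T_i^\tau-T_i^*\|_\infty\le\delta_\tau:=\Big(4+\frac{8\Lambda L}{\gamma}\Big)e^{-\gamma\tau/(4L)},\qquad\tau\ge0 .
\end{equation}
(iii) With $s=M/(\gamma L)$, every trajectory satisfies
\begin{equation}\label{eq:gap}
\frac1n\,\cG(T^{\tau+1})\le\sqrt\kappa\,s(\Lambda+Ms)+\frac{1+\Lambda}{2}\,\delta_\tau^2,\qquad\tau\ge0 .
\end{equation}
\end{theorem}
Taking $L$ of order $1/\varepsilon$ gives $\cG\le n\varepsilon$ after time $O(\varepsilon^{-1}\ln\varepsilon^{-1})$. The constants depend only on $\Lambda,M,\kappa,\gamma$, and not on $d$, $n$, $\lambda$ or the initial actor.

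For separable costs, each control coordinate may use its own direction $e$. Consider the control-affine model
\begin{equation}\label{eq:affine}
b(x,u)=b_0(x)+B(x)u,\qquad\sigma(x,u)=\sigma(x),\qquad f(x,u)=f_0(x)-c(u),
\end{equation}
and write $z_v=B^\top\nabla v$. Up to a function of $x$, its Hamiltonian is $z_v(x)\cdot u-c(u)$.

\begin{corollary}\label{cor:concave}
In \eqref{eq:affine}, let $B$ be constant with unit columns, and let $c(u)=\sum_ic_i(u_i)$ with $c_i\in C^2[0,1]$ and $c_i''\ge-\Lambda$. Suppose that $-MI\preceq\nabla^2v\preceq-\gamma I$, and that Assumption \ref{ass:main}(iii) and \eqref{eq:threshold} hold. Then all conclusions of Theorem \ref{thm:main} hold. For $\lambda>0$, the error $\cG$ is $\lambda$ times the $\rho$-averaged relative entropy of the policy with respect to $\Gamma[v]$.
\end{corollary}
\begin{proof}
The flow splits into $n$ scalar flows. The $i$th satisfies Assumption \ref{ass:main} with $e$ equal to minus the $i$th column of $B$. Apply Theorem \ref{thm:main} to each and add the errors.
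\end{proof}
In this setting an actor cannot come to rest with a macroscopic set of states in the wrong well, whatever the shape of the $c_i$.

\subsection{Comparison with translates}
We first consider finitely many parameters per state. Let $\cA_L$ be the set of maps $a:\R^d\to[0,1]^N$ with $L$-Lipschitz coordinates. Let $g:\R^d\times[0,1]^N\to\R^N$ be Lipschitz and satisfy
\begin{align}
&g_i(x,a)\le g_i(x,a')+\Lambda h\quad\text{if }h\ge0,\ a\le a'+h\one,\ a_i=a_i'+h,\label{eq:g1}\\
&|g_i(x,a)-g_i(y,a)|\le M|x-y|,\qquad g_i(x+te,a)\ge g_i(x,a)+\gamma t\quad(t\ge0).\label{eq:g2}
\end{align}
With the inner product of $L^2(\rho;\R^N)$, the projected flow $a^\tau\in\cA_L$ solves
\begin{equation}\label{eq:VI}
\langle\dot a^\tau-g(\cdot,a^\tau),\,a'-a^\tau\rangle\ge0\qquad\text{for all }a'\in\cA_L .
\end{equation}
A translate of a stationary point is stationary for the translated data, including the translated weight. The next two lemmas control the effect of this change of weight. Put $\bar\Lambda=\Lambda+M/L$.

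\begin{lemma}\label{lem:force}
Let $w$ be a stationary point of \eqref{eq:VI}. If $w_i(x)<1$, then $g_i(x,w(x))\le\bar\Lambda$.
\end{lemma}
\begin{proof}
Suppose that $g_i(x,w(x))>\bar\Lambda$. The compact sets
\[
D_\epsilon=\{y:\ w_i(y)+L|y-x|\le w_i(x)+\epsilon\}
\]
decrease to $D_0$ as $\epsilon\downarrow0$. For $y\in D_0$, put $h=L|y-x|$. Then $w(x)\le w(y)+h\one$ with equality in coordinate $i$, and $h\le1$. By \eqref{eq:g1} and \eqref{eq:g2},
\[
g_i(y,w(y))\ge g_i(x,w(x))-\bar\Lambda h>0 .
\]
By continuity, $g_i(\cdot,w)>0$ on $D_\epsilon$ for some $\epsilon\in(0,1-w_i(x))$. Replace $w_i$ by $w_i\vee(w_i(x)+\epsilon-L|\cdot-x|)$. The resulting $a'\in\cA_L$ satisfies $a'\ge w$, differs from $w$ near $x$, and equals $w$ outside $D_\epsilon$. Hence $\langle g(\cdot,w),a'-w\rangle>0$, which contradicts stationarity.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $w:\R^d\to[0,1]$ and $a:\R^d\to(-\infty,1]$ be $L$-Lipschitz, and put $\varphi=(a-w)_+$. Let $p>0$ be locally Lipschitz. Suppose that, on $\{\varphi>0\}$, $p$ is bounded and $|\nabla\ln p|\le\ell$ a.e., where $\ell>0$. Then for small $\epsilon>0$ the function $w+\epsilon\varphi\,p\,e^{-\ell w/L}$ is $L$-Lipschitz and lies between $w$ and $w\vee a$.
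\end{lemma}
\begin{proof}
Put $A=\ell/L$ and $\theta=\epsilon pe^{-Aw}$, and choose $\epsilon$ so that $(1+A)\theta\le1$ on $\{\varphi>0\}$. The second claim follows. The gradient of $w+\theta\varphi$ equals $\nabla w$ a.e.\ on $\{\varphi=0\}$. On $\{\varphi>0\}$ it equals
\[
(1-\theta-A\theta\varphi)\nabla w+\theta\nabla a+A\theta\varphi\,\frac{\nabla\ln p}{A}.
\]
Since $\varphi\le1$, this is a convex combination of vectors of length at most $L$.
\end{proof}

\begin{proposition}\label{prop:slide}
Assume \eqref{eq:g1}, \eqref{eq:g2}, Assumption \ref{ass:main}(iii) and \eqref{eq:threshold}. If $w$ is a stationary point of \eqref{eq:VI}, then every solution satisfies $\max_i\|a_i^\tau-w_i\|_\infty\le\delta_\tau/2$.
\end{proposition}
\begin{proof}
Set
\[
\omega=\frac{\gamma}{4L},\qquad h=e^{-\omega\tau},\qquad t=\frac{4(\Lambda+\omega)}{\gamma}h,\qquad
\psi^\tau(x)=w(x+te)+h\one,\qquad\varphi=(a^\tau-\psi^\tau)_+ .
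\]
We show that $\varphi=0$ for all $\tau$. This holds at $\tau=0$, because $\psi^0\ge\one$. We have $|\partial_\tau\psi_i|\le\omega(Lt+h)$, and $a\wedge\psi=a-\varphi$ belongs to $\cA_L$. Using it in \eqref{eq:VI} gives
\begin{equation}\label{eq:s1}
\frac12\frac{d}{d\tau}\|\varphi\|^2\le\langle g(\cdot,a),\varphi\rangle+\omega(Lt+h)\langle\one,\varphi\rangle .
\end{equation}
Write $R_i(y)=g_i(y,w(y))$. Where $\varphi_i(x)>0$, we have $(a\wedge\psi)(x)\le w(x+te)+h\one$ with equality in coordinate $i$. Hence
\begin{equation}\label{eq:s2}
g_i(x,a)\le g_i(x,a\wedge\psi)+C|\varphi|\le R_i(x+te)+\Lambda h-\gamma t+C|\varphi|,
\end{equation}
where $C$ is the Lipschitz constant of $g$.

To estimate the term with $R_i$, substitute $y=x+te$. Put
\[
\tilde\varphi(y)=\big(a_i(y-te)-h-w_i(y)\big)_+,\qquad p(y)=\rho(y-te)/\rho(y),
\]
so that $|\nabla\ln p|\le\kappa t$. Lemma \ref{lem:weight}, applied with $p\wedge k$, gives an admissible variation of $w_i$. Stationarity of $w$ and dominated convergence as $k\to\infty$ yield
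\[
\int R_i\,\tilde\varphi\,p\,e^{-\kappa tw_i/L}\rho\,dy\le0 .
\]
On $\{\tilde\varphi>0\}$ we have $w_i<1$, so $R_i\le\bar\Lambda$ by Lemma \ref{lem:force}. Therefore
\begin{equation}\label{eq:s3}
\int R_i(x+te)\varphi_i\rho\,dx\le\int R_i\,\tilde\varphi\,p\,\big(1-e^{-\kappa tw_i/L}\big)\rho\,dy
\le\frac{\kappa\bar\Lambda t}{L}\int\varphi_i\rho\,dx\le\frac{\gamma t}{2}\int\varphi_i\rho\,dx .
\end{equation}
Combining \eqref{eq:s1}--\eqref{eq:s3},
\[
\frac12\frac{d}{d\tau}\|\varphi\|^2\le C\sqrt N\|\varphi\|^2+\Big(\omega Lt+(\omega+\Lambda)h-\frac{\gamma t}{2}\Big)\langle\one,\varphi\rangle .
\]
The expression in parentheses is zero, so Gronwall's lemma gives $\varphi=0$. Thus $a_i^\tau\le w_i+Lt+h=w_i+\delta_\tau/2$. The substitution $a\mapsto\one-a$, $g(x,a)\mapsto-g(x,\one-a)$, $e\mapsto-e$ preserves all hypotheses and gives the lower bound.
\end{proof}
Neither $N$ nor the Lipschitz constant of $g$ appears in the conclusion. This is what allows us to include the entropy.

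\subsection{Proof of Theorem \ref{thm:main}}
\paragraph{Convergence.}
A minimizer $T^*$ of $\cG$ exists by compactness and lower semicontinuity. It is stationary, by the first-order condition and the convexity of $\cE$. It therefore suffices, for (i) and (ii), to show that any two trajectories satisfy
\begin{equation}\label{eq:two}
\max_i\|T_i^\tau-\tilde T_i^\tau\|_\infty\le\delta_\tau .
\end{equation}
For $\lambda=0$ this follows from Proposition \ref{prop:slide} and \eqref{eq:order}.

For $\lambda>0$ we approximate $\cE$. Proper convex lower semicontinuous functionals $\cE_k$ converge to $\cE$ in the sense of Mosco if $\liminf\cE_k(T_k)\ge\cE(T)$ whenever $T_k\to T$ weakly, and every $T$ is a strong limit of some $T_k$ with $\limsup\cE_k(T_k)\le\cE(T)$. An increasing sequence converges in this sense to its supremum, and Mosco convergence implies convergence of the resolvents \citep[Chapter 3]{attouch1984}. For a fixed forcing term in $L^1_{\rm loc}$ and convergent initial data, the subdifferential flows then converge locally uniformly \citep[Theorem 3.16]{brezis1973}. By Gronwall's lemma the same holds with the Lipschitz forcing $g(T)$. Hence property \eqref{eq:two} passes to Mosco limits.

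Divide $(0,1)$ into $K$ equal cells. Let $\ln_j$ equal $\ln$ on $[1/j,\infty)$, and equal its tangent line at $1/j$ to the left of that point. If $T_i(x,\cdot)=a_{ik}(x)$ on the $k$th cell, with $a\in\cA_L$ and $N=nK$, set
\[
\cE_{K,j}(T)=-\frac\lambda K\sum_i\sum_{k<K}\int\ln_j\big(K(a_{i,k+1}-a_{ik})\big)\rho\,dx,
\]
and set $\cE_{K,j}=+\infty$ otherwise. The corresponding flow is \eqref{eq:VI} with
\begin{align*}
g_{ik}(x,a)={}&\E\big[\partial_iH(x,T(x,\xi))\,\big|\,\xi_i\in\text{cell }k\big]\\
&+\lambda K\ln_j'\big(K(a_{ik}-a_{i,k-1})\big)1_{k>1}-\lambda K\ln_j'\big(K(a_{i,k+1}-a_{ik})\big)1_{k<K}.
\end{align*}
This field is Lipschitz and satisfies \eqref{eq:g2}. To check \eqref{eq:g1}, let $a\le a'+h\one$ with equality at $(i,k)$. The first term at $a$ exceeds that at $a'$ by at most $\Lambda h$, by \eqref{eq:order}. Moreover,
\[
a_{ik}-a_{i,k-1}\ge a'_{ik}-a'_{i,k-1},\qquad a_{i,k+1}-a_{ik}\le a'_{i,k+1}-a'_{ik}.
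\]
As $\ln_j'$ is nonincreasing, the remaining two terms are no larger at $a$ than at $a'$. The field is a gradient, so maximizing its potential over the compact set $\cA_L$ gives a stationary point. Proposition \ref{prop:slide} now gives \eqref{eq:two} for $\cE_{K,j}$.

As $j\to\infty$, $\cE_{K,j}$ increases to the functional $\cE_K$ defined with $\ln$, where $\ln=-\infty$ on $(-\infty,0]$. It remains to prove Mosco convergence of $\cE_K$ to $\cE$.

Let $T_K\to T$ weakly with $\cE_K(T_K)$ bounded. Then $T_K\in\cC_L$, so the convergence is strong. Let $\hat T_{K,i}(x,\cdot)$ be the continuous function that starts at $a_{i1}$, has slope $K(a_{i,k+1}-a_{ik})$ on cell $k<K$, and has slope $1$ on the last cell. It takes values in $[0,2]$, and
\[
\|\hat T_K-T_K\|^2\le 2n/K,\qquad\cE_K(T_K)=-\lambda\sum_i\int S(\hat T_{K,i})\rho\,dx .
\]
Upper semicontinuity of entropy on $[0,2]$ and Fatou's lemma, along a.e.\ convergent subsequences, give $\liminf\cE_K(T_K)\ge\cE(T)$.

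Conversely, let $\cE(T)<\infty$, and let $T_K\to T$ be the cell averages of $T$. Let $\chi_k$ be the hat function of height one centered at $k/K$, with integral $1/K$. Then $K(a_{i,k+1}-a_{ik})\ge K\int\chi_k\,\partial_\xi T_i\,d\xi$. Jensen's inequality gives
\[
\cE_K(T_K)\le-\lambda\sum_i\iint\Big(\sum_{k<K}\chi_k\Big)\ln\partial_\xi T_i\,d\xi\,\rho\,dx .
\]
The right side tends to $\cE(T)$ by dominated convergence. This proves \eqref{eq:two}, and with it (i) and (ii).

\paragraph{The optimization error.}
Take $T'=T^*$ in \eqref{eq:flow} and use \eqref{eq:semiconcave}. This gives
\[
\frac12\frac{d}{d\tau}\|T^\tau-T^*\|^2\le\cG(T^*)-\cG(T^\tau)+\frac\Lambda2\|T^\tau-T^*\|^2 .
\]
Integrate over $[\tau,\tau+1]$. Since $\cG$ decreases along the flow and $\|T^\tau-T^*\|^2\le n\delta_\tau^2$,
\begin{equation}\label{eq:opt}
\cG(T^{\tau+1})-\cG(T^*)\le\tfrac12n(1+\Lambda)\delta_\tau^2 .
\end{equation}

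\paragraph{The approximation error.}
Choose measurably a maximizer $q_x\in\cQ$ of $\Phi(x,\cdot)$. We have $S(q_i\vee q_i^\circ)+S(q_i\wedge q_i^\circ)=S(q_i)+S(q_i^\circ)$ for $q,q^\circ\in\cQ$, so $\Phi(x,\cdot)$ is supermodular. If $\nabla_uH(y,\cdot)>\nabla_uH(x,\cdot)$, then
\begin{align*}
0\le\Phi(x,q_x)-\Phi(x,q_x\wedge q_y)&\le\Phi(x,q_x\vee q_y)-\Phi(x,q_y)\\
&\le\Phi(y,q_x\vee q_y)-\Phi(y,q_y)\le0 .
\end{align*}
The third inequality is strict unless $q_x\le q_y$. Thus $q_x$ is nondecreasing along $e$, and $q_{x+y}\le q_{x+\alpha|y|e}$ for every $y$ and every $\alpha>M/\gamma$. Define
\[
T(x,\cdot)=\frac1s\int_0^sq_{x+te}\,dt .
\]
Then $T(x+y,\cdot)\le T(x+\alpha|y|e,\cdot)\le T(x,\cdot)+\alpha|y|\one/s$. Letting $\alpha\downarrow M/\gamma$ shows that $T\in\cC_L$.

Put $m(x)=\sum_i\int_0^1(q_x)_i\,d\xi\in[0,n]$ and $\Delta(x)=m(x+se)-m(x)$. For $0\le t\le s$, the optimality of $q_{x+te}$ at $x+te$ and Assumption \ref{ass:main}(ii) give
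\[
\Phi(x,q_{x+te})\ge\Phi(x,q_x)-Ms\Delta(x).
\]
The functional $\Phi(x,\cdot)-\frac\Lambda2\|\cdot\|_{L^2}^2$ is concave. Also $\|q_{x+te}-T(x,\cdot)\|_{L^2}^2\le\Delta(x)$, since both tuples lie between $q_x$ and $q_{x+se}$. By Jensen's inequality,
\[
F_\otimes(x)-\Phi(x,T(x,\cdot))\le(Ms+\Lambda/2)\Delta(x).
\]
Finally, $\KL(\rho\|\rho(\cdot+se))+\KL(\rho\|\rho(\cdot-se))\le\kappa s^2$. The two translates have the same total variation distance from $\rho$, and Pinsker's inequality bounds it by $s\sqrt\kappa/2$. Hence $\int\Delta\rho\,dx\le ns\sqrt\kappa/2$, and
\[
\cG(T^*)\le\cG(T)\le n\sqrt\kappa\,s(\Lambda+Ms).
\]
Together with \eqref{eq:opt}, this proves (iii).\hfill$\square$

\section{Hamiltonians without monotonicity in the state}\label{sec:seed}
Assumption \ref{ass:main}(iv) cannot simply be dropped. If $\lambda=0$ and $H$ does not depend on $x$, every local maximizer of $H$ is a stationary actor. A suitable initialization can nevertheless take its place. We call a deterministic actor \emph{$r$-oscillating} if, for every $x$, it equals $\one$ on some ball of radius $r$ and $0$ on another, both centered within distance $3r$ of $x$. When $Lr\ge1$, a trapezoidal wave in $x_1$ of period $6r$ is an example in $\cC_L$. It uses no knowledge of the maximizers.

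\begin{theorem}\label{thm:seed}
Let $\lambda=0$ and let Assumption \ref{ass:main}(i)--(iii) hold. Fix $x_0\in\R^d$, $\eta\in(0,1]$ and $0<r\le\eta/(16M)$. Let $G\ge\eta$ bound all $|\partial_iH(x_0,\cdot)|$, and let $\ell>0$ bound $|\nabla\ln\rho|$ on the ball of radius $4r$ about $x_0$. Suppose that
\[
L\ge\max\Big\{\frac{8G\ell}{\eta},\ \frac{2Gd}{r\eta^2}\Big\}
\]
and that $T^0$ is $r$-oscillating. Let $u^\pm$ be any maximizers of $H(x_0,u)\pm2\eta\sum_iu_i$ over $U$. Then for all $\tau\ge8Lr/\eta$,
\[
\frac1n\sum_i\big(u_i^--T_i^\tau(x_0)\big)_+\le\eta,\qquad\frac1n\sum_i\big(T_i^\tau(x_0)-u_i^+\big)_+\le\eta .
\]
\end{theorem}
If $H(x_0,\cdot)$ has a unique global maximizer, then $u^\pm$ converge to it as $\eta\to0$, and so does the trained action.

\begin{proof}
By symmetry it suffices to prove the first bound. Put $\tilde H(u)=H(x_0,u)-\eta\sum_iu_i$, so that $|\partial_i\tilde H|\le2G$. Let $\psi$ maximize $\int_{|y|<r}\tilde H(\psi(y))dy$ among the elements of $\cC_L$ that vanish for $|y|\ge r$.

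If $\tilde u$ maximizes $\tilde H$, the competitor $\tilde u\wedge L(r-|y|)_+\one$ equals $\tilde u$ except on a fraction at most $d/(Lr)$ of the ball. Hence there is $y_0$ with $|y_0|<r$ such that $u=\psi(y_0)$ satisfies
\[
\max\tilde H-\tilde H(u)\le2Gnd/(Lr)\le n\eta^2 .
\]
By supermodularity and the definition of $u^-$,
\begin{equation}\label{eq:seed}
n\eta^2\ge\tilde H(u\vee u^-)-\tilde H(u)\ge\tilde H(u^-)-\tilde H(u\wedge u^-)\ge\eta\sum_i(u_i^--u_i)_+ .
\end{equation}

Let $y(\tau)$ start at the center of the ball near $x_0$ on which $T^0=\one$. Let it travel straight to $x_0-y_0$ at speed $\eta/(2L)$ and then stop. It arrives by time $8Lr/\eta$. Put $\psi^\tau=\psi(\cdot-y(\tau))$ and $\varphi=(\psi^\tau-T^\tau)_+$. Then $\varphi=0$ initially, $\varphi$ is supported within distance $4r$ of $x_0$, and $|\partial_\tau\psi_i^\tau|\le\eta/2$. Testing \eqref{eq:flow} with $T^\tau\vee\psi^\tau$ gives
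\[
\frac12\frac{d}{d\tau}\|\varphi\|^2\le\frac\eta2\langle\one,\varphi\rangle-\langle\nabla_uH(\cdot,T^\tau),\varphi\rangle .
\]
Where $\varphi_i>0$, we use \eqref{eq:order} with $h=0$ to obtain
\[
\partial_iH(x,T^\tau)\ge\partial_iH(x,T^\tau\vee\psi^\tau)-C|\varphi|\ge\partial_i\tilde H(\psi^\tau)+\eta-4Mr-C|\varphi| .
\]
Apply Lemma \ref{lem:weight} to $1-\psi_i^\tau$ and $1-T_i^\tau$ with $p=\rho$. It gives a downward variation of $\psi_i^\tau$ that still vanishes outside the translated ball. By maximality of $\psi$,
\[
\int\partial_i\tilde H(\psi^\tau)\,\varphi_i\,\rho\,e^{-\ell(1-\psi_i^\tau)/L}dx\ge0,
\qquad\text{so}\qquad
\int\partial_i\tilde H(\psi^\tau)\varphi_i\rho\,dx\ge-\frac{2G\ell}{L}\int\varphi_i\rho\,dx .
\]
Since $4Mr+2G\ell/L\le\eta/2$, we get $\frac{d}{d\tau}\|\varphi\|^2\le C'\|\varphi\|^2$, and hence $\varphi=0$. After the arrival time, $T^\tau(x_0)\ge\psi(y_0)$, and \eqref{eq:seed} completes the proof.
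\end{proof}

\section{The coupled actor--critic iteration}\label{sec:coupled}
In the model \eqref{eq:affine}, the Gibbs policy depends on the state only through $z=z_v(x)$. We now use $z$ as the input of the actor. The family $z\cdot u-c(u)$ is monotone in $z$, whatever the dynamics and the critic. In this section $\Phi(z,\cdot)$, $F(z)$ and $F_\otimes(z)$ refer to this family. With $\cL=b_0\cdot\nabla+\frac12\tr[\sigma\sigma^\top\nabla^2]$, the HJB equation is
\begin{equation}\label{eq:HJB}
\beta V=f_0+\cL V+F(z_V).
\end{equation}

\paragraph{Actor flow.}
Fix $Z\ge2$. On each line $\{z'+y\one:y\in\R\}$ with $z'\perp\one$, let $T^\tau$ follow the Lipschitz actor flow in the variable $y$, with $\rho=\cN(0,Z^2)$ and any admissible initialization. Thus the Lipschitz constraint is imposed along $\one$ only. Let $\pi_\tau(z)$ be the law of
\[
T^{\tau+1}\big(z+L^{-1/2}\zeta\one,\ \xi\big),
\]
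where $\zeta$ is uniform on $[-1,1]$ and independent of $\xi$. The input noise makes it unlikely that a control is drawn from a ramp between two wells.

\paragraph{Critic flow.}
The critic follows the value dynamics in \eqref{eq:pointwise} under this policy:
\begin{equation}\label{eq:critic}
\partial_\tau v=-\beta v+f_0+\cL v+\Phi\big(z_v,\pi_\tau(z_v)\big).
\end{equation}
The two flows run at the same speed, with the actor one time unit ahead. The coupling is triangular, because the actor is trained on a fixed law of inputs. As in \citet{feng2026}, we assume that classical solutions exist.

\begin{theorem}\label{thm:coupled}
Let $c\in C^2(U)$ satisfy $\partial_i\partial_jc\le0$ for $i\ne j$ and $\sum_j\partial_i\partial_jc\ge-\Lambda$. Let $b_0$, $B$ and $\sigma$ have at most linear growth, and let $L\ge2\Lambda+2$. Suppose that $V\in C^2$ solves \eqref{eq:HJB} with $|z_V|_\infty\le Z-2$. Let $v$ be a classical solution of \eqref{eq:critic} such that $v-V$ is bounded on bounded time intervals. Then, for all $\beta>0$, $\lambda\ge0$ and $\tau\ge0$,
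\[
\|v^\tau-V\|_\infty\le\frac1\beta\Big(\varepsilon_\lambda+\frac{4n(1+\Lambda)}{\sqrt L}\Big)
+\big(\|v^0-V\|_\infty+nC_L\tau\big)e^{-\tau\min\{\beta,\,1/(2L)\}},
\]
where $C_L=3(1+\Lambda)Z\sqrt L(4+8\Lambda L)^2$ and $\varepsilon_\lambda=\sup_{|z|_\infty\le Z}(F-F_\otimes)(z)$.
\end{theorem}
The term $\varepsilon_\lambda$ vanishes if $c$ is separable or $\lambda=0$, and is bounded by \eqref{eq:meanfield} otherwise.

\begin{proof}
On each line, Theorem \ref{thm:main} applies with $\gamma=M=1$ and $\kappa=Z^{-2}$. It gives
\[
\cG(T^{\tau+1})\le n(1+\Lambda)\big((ZL)^{-1}+\delta_\tau^2\big).
\]
Let $|z|_\infty\le Z-1$. The coordinate $y$ of $\tilde z=z+L^{-1/2}\zeta\one$ lies in $[-Z,Z]$. Its density with respect to $\rho$ is at most $\frac12\sqrt L\,Z\sqrt{2\pi\exp(1)}\le3Z\sqrt L$. Concavity of entropy under mixing, and then convexity of $F_\otimes$, give
\[
\Phi(z,\pi_\tau(z))\ge\E\,\Phi\big(\tilde z,T^{\tau+1}(\tilde z,\cdot)\big)-\frac n{\sqrt L}
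\ge F_\otimes(z)-3Z\sqrt L\,\cG(T^{\tau+1})-\frac n{\sqrt L}.
\]
Consequently, for $|z|_\infty\le Z-1$,
\begin{equation}\label{eq:defect}
0\le F(z)-\Phi(z,\pi_\tau(z))\le\varepsilon(\tau):=\varepsilon_\lambda+\frac{4n(1+\Lambda)}{\sqrt L}+nC_Le^{-\tau/(2L)} .
\end{equation}

Let $\dot m+\beta m=\varepsilon(\tau)$ with $m(0)=\|v^0-V\|_\infty$, and put $\chi(x)=\ln(1+|x|^2)$. The functions $\cL\chi$ and $B^\top\nabla\chi$ are bounded. Suppose that $\theta=V-v-m-\epsilon\chi$ takes a positive value on $[0,\tau_1]\times\R^d$. It then attains its maximum on this set at a positive time. At that point $\partial_\tau\theta\ge0$, $\cL\theta\le0$ and $z_v=z_V-\epsilon B^\top\nabla\chi$. For small $\epsilon$, the bound \eqref{eq:defect} and the Lipschitz continuity of $F$ give there
\[
\beta\theta\le(\partial_\tau+\beta-\cL)\theta\le F(z_V)-\Phi(z_v,\pi_\tau(z_v))-\varepsilon(\tau)+\epsilon\cL\chi\le C\epsilon .
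\]
Letting $\epsilon\to0$ gives $V-v\le m$. The same argument with $\Phi\le F$ gives $v-V\le m$. Solving the equation for $m$ proves the claim.
\end{proof}

\section{An exponential separation from the pointwise iteration}\label{sec:example}
Let $\bar u=\frac1n\sum_iu_i$, and consider
\begin{equation}\label{eq:example}
H(x,u)=n\big(x_1\bar u+(2\bar u-1)^2\big),\qquad\rho=\cN(0,I_d).
\end{equation}
Assumption \ref{ass:main} holds with $\Lambda=8$ and $M=\gamma=\kappa=1$, for all $d$ and $n$. At $\lambda=0$, per-state gradient ascent started at $u=0$ never moves when $x_1<4$, although $u=\one$ is better by $nx_1$. Noise does not repair this in any reasonable time.

\begin{proposition}\label{prop:slow}
In \eqref{eq:example}, let $0<\lambda\le1/32$, and start from the uniform law on $[0,1/16]^n$ at every state.

\noindent(i) The law $\pi_\tau$ of the pointwise Langevin dynamics satisfies
\[
F(x)-\Phi(x,\pi_\tau(x))\ge\frac n{10}\qquad\text{for }\ \tfrac12\le x_1\le1,\quad\tau\le\tfrac1{20}e^{n/(8\lambda)} .
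\]
In particular, its $\rho$-averaged error is at least $n/70$ during this time.

\noindent(ii) For $L\ge17$, the Lipschitz actor flow satisfies
\[
\frac1n\int\big[F-\Phi(\cdot,T^{\tau+1})\big]\rho\,dx\le\frac9L+\frac92(4+64L)^2e^{-\tau/(2L)}+\lambda\big(1+\ln(1+5/\lambda)\big).
\]
\end{proposition}
\begin{proof}
Part (ii) follows from Theorem \ref{thm:main} and \eqref{eq:meanfield}, with $G(x)=|x_1|+4$ and Jensen's inequality.

For (i), fix $x_1\in[\frac12,1]$. Let $P_\tau$ be the reflected Langevin semigroup, which is symmetric with respect to $\mu=e^{H/\lambda}du$. Put $\chi=0\vee(2-4\bar u)\wedge1$. On $[0,1/16]^n$ we have $H\ge3n/4$, so $\pi_0\le16^ne^{-3n/(4\lambda)}\chi\mu$. On the strip $\frac14\le\bar u\le\frac12$ we have $H\le n/2$ and $|\nabla\chi|^2=16/n$. The spectral theorem gives $\int\chi(\chi-P_\tau\chi)d\mu\le\lambda\tau\int|\nabla\chi|^2d\mu$. Therefore
\begin{align*}
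\pi_\tau(\bar u\ge\tfrac12)&\le16^ne^{-3n/(4\lambda)}\int\chi(1-P_\tau\chi)\,d\mu\\
&\le16^ne^{-n/(4\lambda)}\Big(\frac14+\frac{16\lambda\tau}{n}\Big)\le\frac{1+\tau}{2}e^{-n/(8\lambda)}\le0.04 .
\end{align*}
Since $H\le n$ on $\{\bar u\le\frac12\}$, $H\le2n$ everywhere, and $\Ent\le0$, we get $\Phi(x,\pi_\tau)\le1.04n$. On $[15/16,1]^n$ we have $H\ge79n/64$, so $F\ge n(79/64-\lambda\ln16)\ge1.14n$. Finally, $\rho(\frac12\le x_1\le1)>1/7$.
\end{proof}

The same separation holds for the coupled iterations. In \eqref{eq:affine}, take $d=1$, $b=\sum_iu_i$, $\sigma=1$, $f_0(x)=\beta x$ and $c(u)=-n(2\bar u-1)^2$. Start \eqref{eq:pointwise} from the policy of Proposition \ref{prop:slow} and its exact value. Then $V$ and $v^\tau$ both equal $x$ plus a constant, so $z_{v^\tau}=\one$, and the control follows the Langevin dynamics of \eqref{eq:example} with $x_1=1$. For $0<\lambda\le1/32$, Proposition \ref{prop:slow}(i) gives
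\[
V-v^\tau\ge\frac{n}{10\beta}\qquad\text{for }\tau\le\tfrac1{20}e^{n/(8\lambda)} .
\]
Theorem \ref{thm:coupled} applies to the same problem with $Z=3$ and $\Lambda=8$. For a fixed large $L$ and all small $\lambda$, the amortized iteration with the same initial policy and critic has error below $n/(20\beta)$ after a time that depends on neither $n$ nor $\lambda$.

\begin{thebibliography}{99}
\bibitem[Amos(2023)]{amos2023} Amos, B. (2023), `Tutorial on amortized optimization', \emph{Foundations and Trends in Machine Learning} 16.
\bibitem[Aronsson et al.(1996)]{aronsson1996} Aronsson, G., Evans, L. C. and Wu, Y. (1996), `Fast/slow diffusion and growing sandpiles', \emph{Journal of Differential Equations} 131.
\bibitem[Attouch(1984)]{attouch1984} Attouch, H. (1984), \emph{Variational Convergence for Functions and Operators}, Pitman.
\bibitem[Bach(2019)]{bach2019} Bach, F. (2019), `Submodular functions: from discrete to continuous domains', \emph{Mathematical Programming} 175.
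\bibitem[Berestycki and Nirenberg(1991)]{berestycki1991} Berestycki, H. and Nirenberg, L. (1991), `On the method of moving planes and the sliding method', \emph{Boletim da Sociedade Brasileira de Matem\'atica} 22.
\bibitem[Br\'ezis(1973)]{brezis1973} Br\'ezis, H. (1973), \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland.
\bibitem[Carlsson and van Damme(1993)]{carlsson1993} Carlsson, H. and van Damme, E. (1993), `Global games and equilibrium selection', \emph{Econometrica} 61.
\bibitem[Cremer et al.(2018)]{cremer2018} Cremer, C., Li, X. and Duvenaud, D. (2018), `Inference suboptimality in variational autoencoders', \emph{International Conference on Machine Learning}.
\bibitem[Feng and Wang(2025)]{feng2025} Feng, Q. and Wang, G. (2025), `Continuous policy and value iteration for relaxed stochastic control problems and its convergence', arXiv:2506.08121.
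\bibitem[Feng and Wang(2026)]{feng2026} Feng, Q. and Wang, G. (2026), `Amortized score--Hamiltonian policy iteration: a grid-free scheme for relaxed stochastic control problems', arXiv:2610.04285.
\bibitem[Fife and McLeod(1977)]{fife1977} Fife, P. C. and McLeod, J. B. (1977), `The approach of solutions of nonlinear diffusion equations to travelling front solutions', \emph{Archive for Rational Mechanics and Analysis} 65.
\bibitem[Frankel et al.(2003)]{frankel2003} Frankel, D. M., Morris, S. and Pauzner, A. (2003), `Equilibrium selection in global games with strategic complementarities', \emph{Journal of Economic Theory} 108.
\bibitem[Huang et al.(2025)]{huang2025} Huang, Y.-J., Wang, Z. and Zhou, Z. (2025), `Convergence of policy iteration for entropy-regularized stochastic control problems', \emph{SIAM Journal on Control and Optimization} 63.
\bibitem[Jiao et al.(2026)]{jiao2026} Jiao, Y., Wu, P., Yang, J. Z., Zhang, R. and Zhou, T. (2026), `Policy and value iteration for entropy-regularized stochastic control', arXiv:2611.34002.
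\bibitem[Kudekar et al.(2011)]{kudekar2011} Kudekar, S., Richardson, T. J. and Urbanke, R. L. (2011), `Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC', \emph{IEEE Transactions on Information Theory} 57.
\bibitem[Liu et al.(2023)]{liu2023} Liu, T., Yang, T., Zhang, Q. and Lei, Q. (2023), `Optimization for amortized inverse problems', \emph{International Conference on Machine Learning}; arXiv:2210.13983.
\bibitem[Ma et al.(2026)]{ma2026} Ma, J., Wang, G. and Zhang, J. (2026), `Convergence analysis for entropy-regularized control problems: a probabilistic approach', \emph{SIAM Journal on Control and Optimization} 64.
\bibitem[Marino et al.(2021)]{marino2021} Marino, J., Pich\'e, A., Ialongo, A. D. and Yue, Y. (2021), `Iterative amortized policy optimization', \emph{Advances in Neural Information Processing Systems}; arXiv:2010.10670.
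\bibitem[McNamara et al.(2024)]{mcnamara2024} McNamara, D., Loper, J. and Regier, J. (2024), `Globally convergent variational inference', \emph{Advances in Neural Information Processing Systems}; arXiv:2501.08201.
\bibitem[Prigozhin(1996)]{prigozhin1996} Prigozhin, L. (1996), `Variational model of sandpile growth', \emph{European Journal of Applied Mathematics} 7.
\bibitem[Topkis(1978)]{topkis1978} Topkis, D. M. (1978), `Minimizing a submodular function on a lattice', \emph{Operations Research} 26.
\bibitem[Wang et al.(2020)]{wang2020} Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020), `Reinforcement learning in continuous time and space: a stochastic control approach', \emph{Journal of Machine Learning Research} 21.
\bibitem[Zhu et al.(2026)]{zhu2026} Zhu, Z., Gao, R. and Li, S. (2026), `Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning', arXiv:2605.26078.
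\end{thebibliography}

\end{document}
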